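# The Broadcast Complexity of the Multiple-Sets Split Equality Problem in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The selection technique for the multiple-sets split equality problem uses only the remotest set in each update. When the sets are held by different parties, this saves communication, and we determine how much can be saved. Consider $t\ge2$ pairs of convex sets in $\mathbb R^d$, a solution in the unit ball, and an accuracy $\varepsilon\le1/2$ with $d\ge(t/\varepsilon)^{80}$. We prove that $\Theta(d\min\{\sqrt t/\varepsilon,1/\varepsilon^2\})$ broadcast bits are necessary and sufficient for a randomized method to come within $\varepsilon$ of every constraint. Under a linear error bound with constant $\kappa\in[1,1/\varepsilon]$, the number is $\Theta(d\min\{\sqrt t\,\kappa,\kappa^2\}\log(2/(\kappa\varepsilon)))$. The lower bounds allow arbitrary messages, unlimited interaction and unlimited local computation. In particular, a rounded remotest-set method is optimal up to a constant factor once $t\ge\min\{\kappa,1/\varepsilon\}^2$.

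**Keywords:** multiple-sets split equality problem; selection technique; communication complexity; lower bound

## 1. Introduction

Many inverse problems, such as treatment planning in radiotherapy, impose long lists of convex constraints in two spaces linked by linear operators. They are modelled by split feasibility problems [1,2] and split equality problems [3].

Let $C_i,Q_i$ $(1\le i\le t)$ be closed convex subsets of $\mathbb R^d$, and let $A,B$ be linear operators from $\mathbb R^d$ to a real Hilbert space. The multiple-sets split equality problem (MSSEP) is to

$$\text{find}\quad x\in\bigcap_{i=1}^tC_i,\quad y\in\bigcap_{i=1}^tQ_i\quad\text{with}\quad Ax=By.\tag{1}$$

In $H=\mathbb R^d\times\mathbb R^d$, put $S_i=C_i\times Q_i$, $G=[A,-B]$ and $S_0=\ker G$. The solution set is $\Omega=\bigcap_{i=0}^tS_i$. We measure the quality of $w=(x,y)$ by

$$\operatorname{res}(w)=\max_{0\le i\le t}\operatorname{dist}(w,S_i).$$

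Note that $\|Ax-By\|\le\|G\|\operatorname{res}(w)$.

Tian, Jiang and Shi [4], following Yao, Postolache and Zhu [5], solve (1) by a gradient method whose update contains a single projection, onto the remotest set. See [6,7] for remotest-set control and [8] for convergence rates for the MSSEP under error bounds.

Finding the remotest set still requires all the distances, so on one machine the saving may be small. It is substantial when each set belongs to a different party, because a distance is one number whereas a projection is a vector. This raises the question of whether some other way of selecting and encoding information could do better.

Suppose that party $i$ knows only $S_i$, and that the parties communicate by writing bits on a common board. We assume that

$$\operatorname{dist}(0,\Omega)\le1\qquad\text{and}\qquad\operatorname{dist}(w,\Omega)\le\kappa\operatorname{res}(w)\quad(w\in H),\tag{2}$$

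where $1\le\kappa\le\infty$, and $\kappa=\infty$ means that the second condition is absent. For $t\ge2$, $\varepsilon\le1/2$ and $d\ge(t/\varepsilon)^{80}$, we show that the optimal number of bits for a randomized method to reach $\operatorname{res}(w)\le\varepsilon$ is, up to absolute constant factors,

$$\Phi=d\,\Lambda\,\min\{\sqrt t,\Lambda\}\,\log\frac{2}{\Lambda\varepsilon},\qquad\Lambda=\min\{\kappa,1/\varepsilon\}.\tag{3}$$

Thus the cost grows like $\sqrt t$ until $t$ reaches $\Lambda^2$. From there on it is independent of $t$, and selecting the remotest set is optimal.

Related lower bounds are known for methods subject to a span assumption [9], to gradient and proximal oracles [10], or to matrix–vector products [11]. For unrestricted protocols, Tsitsiklis and Luo [12] obtained a bound of order $d\log(1/\varepsilon)$ by counting solutions. Alistarh and Korhonen [13] extended it to many parties with point-to-point links, and left open the dependence on the condition number. Larger bounds are known for one-way protocols [14], for exact solutions or multiplicative errors [15,16], and for estimation from noisy samples [17,18]. We know of no published result that determines the broadcast cost of a consistent feasibility problem in terms of $t$, $\varepsilon$ and $\kappa$.

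The main work is the lower bound. In a Krylov method, each new direction is supplied by one party and looks generic to the others. We prove that, for independent random subspaces of large dimension, every short protocol produces such a triangular structure in the conditional means of the projections. The lower bound then becomes a matrix inequality.

Several ingredients are borrowed. Reducing conditional variances by a few extra observations is the pinning idea of [19,20]. The orthogonality of different parties' martingale increments is used for Fisher information in [18]. Our accelerated method starts from the stochastic primal–dual step of [21] and rounds increments as in [22,23]. We add a promotion rule that controls the largest distance without a logarithmic loss.

Section 2 collects the tools. Section 3 gives the two algorithms and the lower bound. Section 4 discusses the limits of the result.

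## 2. Preliminaries

We write $P_S$ for the metric projection onto $S$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$. Projection matrices are orthogonal projections. Logarithms are natural unless a base is shown, and all implied constants are absolute.

**Definition 1** (cf. [24]). An *$N$-bit protocol* writes $N$ bits on a board visible to all parties. The board and a shared random seed determine who writes next. The bit written is any measurable function of the writer's input, the board and the seed. The output is a measurable function of the final board and the seed.

Let $\mathcal N(d,t,\varepsilon,\kappa)$ be the least $N$ for which some $N$-bit protocol outputs $w$ with $\operatorname{res}(w)\le\varepsilon$, with probability at least $2/3$, on every instance satisfying (2).

**Lemma 1** ([6]). *If $S$ is closed and convex and $z\in S$, then $\langle v-P_Sv,P_Sv-z\rangle\ge0$ for all $v$.*

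For $\sigma>0$ and $h\in H$, let $j_\sigma(h)$ be the least integer $j\ge0$ with $\|h\|\le2^j\sigma$. Define $\operatorname{rd}_\sigma(h)$ by rounding each coordinate of $h$, randomly and without bias, to a neighbouring multiple of $2^j\sigma/\sqrt{2d}$.

**Lemma 2** (cf. [22]). *We have $\mathbb E\operatorname{rd}_\sigma(h)=h$ and $\mathbb E\|\operatorname{rd}_\sigma(h)\|^2\le\|h\|^2+\max\{\|h\|^2,\sigma^2\}$. The vector $\operatorname{rd}_\sigma(h)$ can be written with at most $8d+j_\sigma(h)+1$ bits.*

**Proof.** The total variance is at most $4^{j-1}\sigma^2\le\max\{\|h\|^2,\sigma^2\}$. The integer coordinates have absolute sum at most $4d$. Write them in unary, with a sign and a terminator for each, and write $j$ in unary. □

**Lemma 3** ([25], Chapter 5). *There is an absolute constant $c_0$ such that a uniformly random projection $W$ of rank $m$ in $\mathbb R^n$, $n\ge3$, satisfies*

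$$\mathbb E\exp\langle Y,W-\tfrac mnI\rangle\le\exp(c_0\|Y\|_F^2/n)$$

*for every matrix $Y$. In particular, $\operatorname{Var}\langle Y,W\rangle\le2c_0\|Y\|_F^2/n$.*

This is concentration on $SO(n)$, applied to the $2\|Y\|_F$-Lipschitz function $U\mapsto\langle Y,UW_0U^T\rangle$ for a fixed projection $W_0$ of rank $m$.

**Lemma 4** ([26], Theorem II.13; [27], Theorem 3.2.12). *Let $\Gamma$ be a $q\times d$ matrix with independent standard Gaussian entries, where $q\le d$. For $a>0$, with probability at least $1-2e^{-a^2/2}$, its singular values lie in $[\sqrt d-\sqrt q-a,\sqrt d+\sqrt q+a]$. For fixed $b\ne0$, the ratio $\|b\|^2/\langle b,(\Gamma\Gamma^T)^{-1}b\rangle$ has the law $\chi^2_{d-q+1}$.*

**Lemma 5.** *Let $Y_1,\dots,Y_t$ be linear maps from $\mathbb R^n$ into a Euclidean space $V$, with $\|Y_i^TY_l\|\le\delta$ for $i\ne l$. Then there are mutually orthogonal projections $O_i$ on $V$ with $\sum_iO_i=I$ and $\|(I-O_i)Y_i\|\le2\sqrt{t\delta}$.*

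**Proof.** Put $\gamma=\sqrt{t\delta}$. Let the columns of $V_i$ be the right singular vectors of $Y_i$ whose singular values exceed $\gamma$, and put $Y=[Y_1V_1,\dots,Y_tV_t]$. Then $Y^TY=\Sigma^2+E$, where $\Sigma$ is diagonal with entries greater than $\gamma$ and $\|E\|\le\gamma^2$.

Hence $Y$ is injective, and $Y=U(Y^TY)^{1/2}$, where $U=[U_1,\dots,U_t]$ has orthonormal columns. For positive semidefinite matrices, $\|Z_1^{1/2}-Z_2^{1/2}\|\le\|Z_1-Z_2\|^{1/2}$ ([28], Theorem X.1.1). So $\|Y-U\Sigma\|\le\gamma$.

With $O_i=U_iU_i^T$ we get $\|(I-O_i)Y_iV_i\|\le\gamma$, while $\|Y_i(I-V_iV_i^T)\|\le\gamma$. Finally, add $I-\sum_iO_i$ to $O_1$. □

## 3. Main Results

**Theorem 1.** *There are absolute constants $c,c'>0$ such that, if $t\ge2$, $0<\varepsilon\le1/2$, $1\le\kappa\le\infty$ and $d\ge(t/\varepsilon)^{80}$, then*

$$c\,\Phi\le\mathcal N(d,t,\varepsilon,\kappa)\le c'\,\Phi,$$

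*with $\Phi$ given by (3). The lower bound holds even if $A=B=I$ and the sets $C_i=Q_i$ are affine subspaces.*

Theorems 2 and 3 below give the upper bound, and Theorems 4 and 5 give the lower bound.

In Theorems 2 and 3, $0<\varepsilon\le1/2$ and $S_0,\dots,S_t$ may be any closed convex subsets of $H$ with a common point $w^*$ of norm at most one. We begin with a rounded form of the selection technique. Unlike the iteration in [4], it treats $\ker G$ as one more set.

---

**Algorithm 1: Rounded selection method**

Set $w_0=0$. At step $k$:

1. Each party $i$ computes $h_i=w_k-P_{S_i}w_k$ and writes $j_\varepsilon(h_i)$ in unary.
2. If all these integers vanish, output $w_k$.
3. Otherwise, the first party $i$ with the largest integer writes $\operatorname{rd}_\varepsilon(h_i)$, and
$$w_{k+1}=w_k-\tfrac12\operatorname{rd}_\varepsilon(h_i).$$

---

**Theorem 2.** *With probability at least $4/5$, Algorithm 1 outputs a point with $\operatorname{res}\le\varepsilon$ after $O((d+t\log(2/\varepsilon))\varepsilon^{-2})$ bits.*

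**Proof.** The stopping test is equivalent to $\operatorname{res}(w_k)\le\varepsilon$. If it fails, the selected vector satisfies $\|h_i\|>\varepsilon$. Lemmas 1 and 2 then give, conditionally on the past,

$$\mathbb E\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\|h_i\|^2+\tfrac12\|h_i\|^2\le\|w_k-w^*\|^2-\tfrac12\varepsilon^2.$$

The expected number of updates is therefore at most $2/\varepsilon^2$. Apply Markov's inequality and the maximal inequality for nonnegative supermartingales. With probability at least $4/5$, there are at most $20/\varepsilon^2$ updates and $\|w_k-w^*\|^2\le10$ throughout. On this event each step uses $O(d+t\log(2/\varepsilon))$ bits. □

The next method selects a party at random and promotes those whose accumulated residual becomes large. The variables $w,u_i,\ell_i$ are public, while $r_i$ is private.

---

**Algorithm 2: Accelerated method with promotion**

Put $K=\lceil260\sqrt{t+1}/\varepsilon\rceil$ and $\sigma=K^{-1/2}$. Start with $w=u_i=r_i=0$ and $\ell_i=0$. At all times write $\pi_i=4^{\ell_i}/(2t+2)$. For $k=1,\dots,K$:

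1. Set $v_k=w-\frac14\sum_i\pi_iu_i$. Each party computes $h_i=v_k-P_{S_i}(v_k+u_i)$ and adds it to $r_i$.
2. Select party $i$ with probability $\pi_i$. It writes $\operatorname{rd}_\sigma(h_i)$. With $\xi=\frac14\operatorname{rd}_\sigma(h_i)$, set
$$w\leftarrow v_k-\xi,\qquad u_i\leftarrow u_i+\xi.$$
With the remaining probability nobody is selected, $\xi=0$ and $w\leftarrow v_k$.
3. Each party writes one bit saying whether $\|r_i\|\ge100\cdot2^{-\ell_i}\sqrt{t+1}$. If so, it is promoted: $u_i$ and $r_i$ are reset to $0$, and $\ell_i$ increases by one. Abort if $\sum_i\pi_i>1$.

Output $\bar v=\frac1K\sum_kv_k$.

---

**Theorem 3.** *With probability at least $4/5$, Algorithm 2 outputs a point with $\operatorname{res}\le\varepsilon$ after $O((d+t+\log(t/\varepsilon))\sqrt t/\varepsilon)$ bits.*

**Proof.** Put $s_i=u_i-\frac14\pi_ir_i$ and

$$\Psi=\|w-w^*\|^2+\sum_i\big(\|u_i\|^2+\|s_i\|^2\big).$$

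We first consider steps 1 and 2, conditionally on the past. The definition of $v_k$ gives

$$\|v_k-w^*\|^2\le\|w-w^*\|^2-\tfrac12\sum_i\pi_i\langle v_k-w^*,u_i\rangle.$$

The increments of the $s_i$ have mean zero and total variance at most $\mathbb E\|\xi\|^2$. Hence the new value $\Psi^+$ satisfies

$$\mathbb E\Psi^+\le\Psi-\tfrac12\sum_i\pi_i\big[\langle v_k-w^*,u_i+h_i\rangle-\langle u_i,h_i\rangle\big]+3\mathbb E\|\xi\|^2.$$

Lemma 1 gives $\langle v_k-h_i-w^*,u_i+h_i\rangle\ge0$, so the bracket is at least $\|h_i\|^2$. By Lemma 2, $3\mathbb E\|\xi\|^2\le\frac38\sum_i\pi_i\|h_i\|^2+\sigma^2$. Therefore $\mathbb E\Psi^+\le\Psi+1/K$.

A promotion of party $i$ raises $\sum_l\pi_l$ by $3\pi_i$. It lowers $\Psi$ by

$$\|u_i\|^2+\|s_i\|^2\ge\frac{\pi_i^2\|r_i\|^2}{32}\ge\frac{10^4}{64}\pi_i\ge150\pi_i.$$

Thus $\Psi+50(\sum_i\pi_i-\frac12)+(K-k)/K$, evaluated after iteration $k$ and stopped on abortion, is a nonnegative supermartingale. It starts at a value at most $2$, so with probability at least $9/10$ it never exceeds $20$.

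On this event the method does not abort, and $\|w-w^*\|,\|u_i\|\le5$ at the start of every iteration. Consequently

$$\|h_i\|\le2\|v_k-w^*\|+\|u_i\|\le20\le30\cdot2^{-\ell_i}\sqrt{t+1},$$

where the last inequality uses $\pi_i\le1$. The sum of the vectors $h_i$ computed at level $\ell$ therefore has norm at most $130\cdot2^{-\ell}\sqrt{t+1}$. Their sum over all iterations has norm at most $260\sqrt{t+1}$.

Since $v_k-h_i\in S_i$ at each iteration, convexity gives $\operatorname{dist}(\bar v,S_i)\le260\sqrt{t+1}/K\le\varepsilon$. Each iteration uses $O(d+t+\log K)$ bits. □

We turn to the lower bound. The following definition describes the structure that a protocol leaves behind.

**Definition 2.** Symmetric $n\times n$ matrices $M_1,\dots,M_t$ form a *$\delta$-triangular family* if there are matrices $L_i$, nested projections $0=\Pi_0\le\Pi_1\le\dots\le\Pi_J=I$, and labels $i(1),\dots,i(J)\in\{1,\dots,t\}$ such that, for all $s$ and $i$:

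- (T1) $\|M_i-L_i-L_i^T\|\le\delta$;
- (T2) $\|\Pi_sL_i(I-\Pi_s)\|\le\delta$;
- (T3) $\|L_i^T\Pi_sL_l\|\le\delta$ for $l\ne i$;
- (T4) $\|(\Pi_s-\Pi_{s-1})L_i\|\le\delta$ if $s\ge1$ and $i\ne i(s)$.

Up to errors $\delta$, the $L_i$ are block lower triangular, their ranges are orthogonal, and each block row belongs to one party.

**Theorem 4.** *There is an absolute constant $X_0$ with the following property. Let $X\ge X_0$, $2\le t\le X$ and $n\ge X^{80}$. Let parties $1,\dots,t$ hold independent uniformly random projections $W_i$ of rank $\rho n$ in $\mathbb R^n$. Consider a deterministic $N$-bit protocol with $F:=8c_0N/n\le X$.*

*Then there is a $\sigma$-field $\mathcal F$, with respect to which the final board is measurable, such that with probability at least $3/5$ the matrices $M_i=\mathbb E[W_i\mid\mathcal F]-\rho I$ form an $X^{-5}$-triangular family and satisfy $\sum_i\|M_i\|_F^2\le10F$.*

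**Proof.** *Step 1: reducing the conditional variances.* Put $\nu=n^{-1/2}$. We insert extra announcements, which the original protocol ignores. After party $i$ writes an original bit, it repeats the following operation for as long as possible:

> Take a matrix $Y$, determined by the board, with $\|Y\|_F=1$ and $\operatorname{Var}(\langle Y,W_i\rangle\mid\text{board})>\nu$. Announce which interval of a fixed grid of mesh $\sqrt\nu$ contains $\langle Y,W_i\rangle$.

Every message depends only on the board and its writer's input. Hence the conditional law of $(W_1,\dots,W_t)$ is always a product, and a message changes only its writer's factor.

The conditional means of the $W_i$ form a bounded martingale. An announcement leaves a conditional variance of at most $\nu/4$ in the direction $Y$. So its martingale increment has conditional mean square at least $3\nu/4$. The number $Z$ of announcements thus has finite mean, and the extended protocol ends almost surely.

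Let $\mathcal F$ be generated by the final extended board, and put $\mathcal E=\mathbb E\sum_i\|M_i\|_F^2<\infty$. Orthogonality of martingale increments gives $\mathbb EZ\le4\mathcal E/(3\nu)$.

On a final board of probability $p>0$, Jensen's inequality and Lemma 3 give

$$\exp\sum_i\langle Y_i,M_i\rangle\le p^{-1}\exp\Big(\frac{c_0}n\sum_i\|Y_i\|_F^2\Big)$$

for all matrices $Y_i$. Taking $Y_i=nM_i/(2c_0)$ yields $\sum_i\|M_i\|_F^2\le(4c_0/n)\log(1/p)$.

An announcement has at most $2n^{3/4}+2\le n$ possible values. By the chain rule, the entropy of the final board is at most $N+\mathbb EZ\log n$. Hence

$$\mathcal E\le\frac{4c_0}n\Big(N+\frac43\sqrt n\,\mathcal E\log n\Big),$$

which gives $\mathcal E\le F$ if $X_0$ is large enough.

Let $\mathcal F_s$ be generated by the first $s$ original bits and the announcements following each of them. Let $i(s)$ be the writer of bit $s$. Put $M_{i,s}=\mathbb E[W_i\mid\mathcal F_s]-\rho I$ and $\Delta_{i,s}=M_{i,s}-M_{i,s-1}$. We have

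$$\Delta_{i,s}=0\ \ (i\ne i(s)),\qquad\sum_{i,s}\mathbb E\|\Delta_{i,s}\|_F^2\le F,\qquad\operatorname{Var}(\langle Y,W_i\rangle\mid\mathcal F_s)\le\nu\|Y\|_F^2.\tag{4}$$

The last bound holds for every $\mathcal F_s$-measurable $Y$. For a party that has not yet written, it follows from Lemma 3.

*Step 2: constructing the nested projections.* Put $\theta=X^{-6}$, $\Pi_0=0$ and $L_{i,0}=0$. For $s=1,\dots,N$, define

$$L_{i,s}=L_{i,s-1}+\tfrac12(I-\Pi_{s-1})\,\Delta_{i,s}\,(I+\Pi_{s-1}).\tag{5}$$

Then enlarge $\Pi_{s-1}$ to an $\mathcal F_s$-measurable projection $\Pi_s$ for which

$$\sum_i\big(\|L_{i,s}e\|^2+\|L_{i,s}^Te\|^2\big)\le\theta^2\|e\|^2\qquad(e\in\ker\Pi_s).\tag{6}$$

To do so, repeatedly adjoin to the range a unit vector in the current kernel that violates this inequality. Each $L_{i,s}$ is a martingale in $s$, and its increments have Frobenius norm at most $\|\Delta_{i,s}\|_F$.

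To bound the rank, consider

$$\sum_i\big(\|L_{i,s}(I-\Pi_s)\|_F^2+\|(I-\Pi_s)L_{i,s}\|_F^2\big).$$

This quantity starts at zero and stays nonnegative. The update (5) raises its expectation by at most $2\sum_i\mathbb E\|\Delta_{i,s}\|_F^2$, and every adjoined vector lowers it by more than $\theta^2$. Therefore

$$\mathbb E\operatorname{rank}\Pi_N\le2F/\theta^2.\tag{7}$$

Set $L_i=L_{i,N}$, $J=N+1$, $\Pi_J=I$ and $i(J)=1$.

*Step 3: checking the four properties.* Increments of $L_i$ after time $s$ have range in $\ker\Pi_s$. Hence $\Pi_sL_i=\Pi_sL_{i,s}$ for $s\le N$. Together with (6), this gives (T2) with error $\theta$.

For $i\ne i(s)$ and $s\le N$, it also gives $(\Pi_s-\Pi_{s-1})L_i=(\Pi_s-\Pi_{s-1})L_{i,s-1}$. So (T4) holds with error $\theta$, by (6) at time $s-1$. The case $s=J$ follows from (6) at time $N$.

Only one $L_{i,s}$ changes at each step, so the tuple $(L_{i,s}^TL_{l,s})_{i\ne l}$ is a martingale. By (5) and (6), the squared Frobenius norm of its increment is at most $2\theta^2\|\Delta_{i(s),s}\|_F^2$. By (4) and Doob's inequality, with probability at least $9/10$,

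$$\|L_{i,s}^TL_{l,s}\|\le\theta\sqrt{20F}\qquad\text{for all }s\le N,\ i\ne l.$$

For $s\le N$ we have $L_i^T\Pi_sL_l=L_{i,s}^TL_{l,s}-L_{i,s}^T(I-\Pi_s)L_{l,s}$. Thus on this event (T3) holds, including for $s=J$, with error at most $\theta\sqrt{20F}+\theta^2\le X^{-5}$.

It remains to prove (T1). From (5),

$$M_i-L_i-L_i^T=\sum_s\Pi_{s-1}\Delta_{i,s}\Pi_{s-1}.$$

Let $e_1,e_2,\dots$ be the adjoined vectors, and let $\tau_a$ be the stopping time at which $e_a$ is adjoined. The matrix above is supported on their span, and its $(a,b)$ entry is

$$\langle e_ae_b^T,M_{i,N}-M_{i,\tau}\rangle,\qquad\tau=\max\{\tau_a,\tau_b\}.$$

Define the entry to be zero if either vector is never adjoined. By (4), its second moment is at most $\nu$.

The sum of the squared entries over all $i$ and all $a,b\le X^{14}$ therefore has mean at most $tX^{28}\nu\le X^{-11}$. With probability at least $9/10$ it is at most $X^{-10}$. By (7), with probability at least $9/10$, we also have $\operatorname{rank}\Pi_N\le20F/\theta^2\le X^{14}$. These two events imply (T1).

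Finally, $\sum_i\|M_i\|_F^2\le10F$ with probability at least $9/10$. The four exceptional events have total probability at most $2/5$. □

Next we show that a triangular family with an approximate common null vector must be large. No randomness is involved here.

**Theorem 5.** *Let $t\ge2$, $0<\eta\le1/200$, $0<\zeta\le1/2$, $X=t/(\eta\zeta)$ and $1-2\eta\le t\rho\le1$. Let $M_1,\dots,M_t$ be $X^{-5}$-triangular, and suppose that $\overline W_i=\rho I+M_i$ satisfies $0\preceq\overline W_i\preceq I$. If some unit vector $z$ satisfies*

$$\langle z,\overline W_iz\rangle\le\zeta^2\eta^2/t\qquad(1\le i\le t),\tag{8}$$

*then*

$$\sum_i\|M_i\|_F^2\ge10^{-7}\,\frac t\eta\log\frac1\zeta.$$

**Proof.** Put $\delta=X^{-5}$, $K=\lfloor\log(1/\zeta)/(90\eta)\rfloor$ and $a_j=(1-90\eta)^j$. Then

$$K\ge1,\qquad K\ge\frac{\log(1/\zeta)}{180\eta},\qquad a_K\ge e^{-180\eta K}\ge\zeta^2.$$

Write $z^s=(I-\Pi_s)z$. Let $s_0=0$, and for $1\le j\le K$ let $s_j$ be the first index with $\|z^{s_j}\|^2\le a_j$. Call the indices $0$, $J$, $s_j-1$ and $s_j$ $(1\le j\le K)$ the *cuts*.

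*Step 1: assigning directions to parties.* Consecutive cuts $s<s'$ define at most $2K+1$ blocks $E=\Pi_{s'}-\Pi_s$. If $s'=s+1$, assign the whole block to party $i(s')$. Otherwise, split it among the parties by applying Lemma 5 to the maps $EL_i$. Their pairwise products have norm at most $2\delta$, by (T3).

Let $O_i$ project onto everything assigned to party $i$, and put $R_i=I-O_i$. The $O_i$ are mutually orthogonal, sum to $I$, and commute with $\Pi_s$ at every cut. Lemma 5 and (T4) give

$$\|R_iL_i\|^2\le8t\delta(2K+1)\le X\delta=X^{-4}.$$

Put $\gamma=3X^{-2}$, so that $t\gamma\le\eta^2\zeta$. By (T1) and (T2), at every cut $s$,

$$\|R_iM_iR_i\|\le\gamma,\qquad\|(I-\Pi_s)R_iM_i\Pi_s\|\le\gamma.\tag{9}$$

*Step 2: a nonnegative quadratic form.* Define

$$T_i=O_i\overline W_iR_i=O_iM_iR_i,\qquad T=\sum_iT_i.$$

Let $V_i$ be the compression of $\overline W_i$ to the range of $R_i$. By (9), its eigenvalues are within $\gamma$ of $\rho$. Since $\overline W_i^2\preceq\overline W_i$, we have $T_i^TT_i\preceq V_i-V_i^2$ on that range. Hence

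$$\|T_iy\|^2\le(\rho(1-\rho)+\gamma)\|R_iy\|^2.$$

Put $\beta=\rho(t-1)\ge2/5$, and note that $1-\rho\le\beta+2\eta$. The $T_i$ have orthogonal ranges, and $\sum_i\|R_iy\|^2=(t-1)\|y\|^2$. Therefore

$$\|T\|^2\le\beta(\beta+2\eta)+t\gamma\le(\beta+\eta)^2.$$

It follows that the quadratic form

$$D(y)=(\beta+\eta)\|y\|^2+\langle y,Ty\rangle$$

is nonnegative. In particular, $D(y-y')\le2D(y)+2D(y')$.

*Step 3: the form is small on the tails of $z$.* Let $y=z^s$ at a cut $s$. Splitting $z=R_iy+O_iy+\Pi_sz$ gives

$$\langle R_iy,\overline W_iz\rangle=\rho\|R_iy\|^2+\langle y,T_iy\rangle+\langle R_iy,M_iR_iy\rangle+\langle R_iy,M_i\Pi_sz\rangle.$$

By (9), each of the last two terms has absolute value at most $\gamma\|y\|$. By (8), (9) and the Cauchy–Schwarz inequality for $\overline W_i$, the left side is at most $\sqrt{\rho+\gamma}\,\|y\|\,\zeta\eta/\sqrt t$. Summing over $i$,

$$\beta\|y\|^2+\langle y,Ty\rangle\le\big(\sqrt2\,\zeta\eta+2t\gamma\big)\|y\|\le2\zeta\eta\|y\|.$$

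Thus at every cut,

$$D(z^s)\le3\eta\max\{\|z^s\|^2,\zeta^2\}.\tag{10}$$

*Step 4: many orthogonal vectors on which $T$ is large.* For $1\le j\le K$, the vector $g=z^{s_j-1}-z^{s_j}$ lies in the range of a single $O_i$. So $\langle g,Tg\rangle=0$. Since $\|z^{s_j-1}\|^2>a_j\ge\zeta^2$, inequality (10) gives

$$\tfrac25\|g\|^2\le D(g)\le12\eta\|z^{s_j-1}\|^2.$$

Consequently $(1-30\eta)a_j\le\|z^{s_j}\|^2\le a_j$. This also holds for $j=0$.

The vectors $y_j=z^{s_{j-1}}-z^{s_j}$, $1\le j\le K$, are mutually orthogonal and satisfy

$$\|y_j\|^2\ge60\eta\,a_{j-1},\qquad D(y_j)\le12\eta\,a_{j-1}.$$

So the orthonormal vectors $f_j=y_j/\|y_j\|$ have $D(f_j)\le1/5$. This gives $-\langle f_j,Tf_j\rangle\ge1/5$, and hence

$$\sum_{i=1}^t\sum_{j=1}^K\|T_if_j\|^2=\sum_{j=1}^K\|Tf_j\|^2\ge\frac K{25}.\tag{11}$$

*Step 5: the factor $t$.* Write $\mathcal M=\sum_i\|M_i\|_F^2$. Since $\|T_i\|_F\le\|M_i\|_F$, inequality (11) gives $\mathcal M\ge K/25$. For $t<100$, this is at least $10^{-4}tK$.

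For $t\ge100$, factor $T_i=O_i\overline W_i^{1/2}(\overline W_i^{1/2}R_i)$. Here $\|\overline W_i^{1/2}R_i\|^2\le\rho+\gamma\le2/t$. So the $k$th largest squared singular value of $T_i$ is at most $2/t$ times the $k$th largest eigenvalue of $\rho I+M_i$. By Ky Fan's maximum principle,

$$\sum_{j=1}^K\|T_if_j\|^2\le\frac2t\Big(\frac Kt+\sqrt K\,\|M_i\|_F\Big).$$

Summing over $i$ and using (11) gives $K/25\le2K/t+2\sqrt{K\mathcal M/t}$. Thus $\mathcal M\ge10^{-4}tK$ in this case too. The lower bound on $K$ finishes the proof. □

**Proof of Theorem 1.** *Upper bound.* Cut off Algorithms 1 and 2 at the bit counts in Theorems 2 and 3. If $\kappa\ge1/\varepsilon$, the cheaper of the two uses $O(\Phi)$ bits.

If $\kappa<1/\varepsilon$, use $J=\lceil\log_2(1/(\kappa\varepsilon))\rceil$ phases. Phase $j$ starts from a public point $w$ with $\operatorname{dist}(w,\Omega)\le2^{1-j}$, initially $w=0$. Run the cheaper algorithm on the sets $2^{j-1}(S_i-w)$ with accuracy $1/(2\kappa)$, and undo the change of variables. Each party then confirms with one bit that the new point is within $2^{-j}/\kappa$ of its set. If some party objects, repeat the attempt.

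By (2), an accepted point is within $2^{-j}$ of $\Omega$. After phase $J$ its residual is at most $\varepsilon$. The expected number of attempts is at most $5J/4$, so $4J$ attempts suffice with probability greater than $2/3$. The total cost is $O(\Phi)$.

*Lower bound for bounded $\Lambda$.* Take $A=B=I$, and let $\Lambda_0$ be a sufficiently large absolute constant. Suppose first that $\Lambda<\Lambda_0$. Let $C_1=Q_1=\{a\}$, with $a$ uniform in the ball of radius $1/\sqrt2$, and let the other sets be $\mathbb R^d$. Then (2) holds with constant $1$.

A fixed output is correct with probability at most $\varepsilon^d$. Thus $2^N\varepsilon^d\ge2/3$ for a successful $N$-bit protocol, which gives $N\ge c\Phi$. This is the counting argument of [12].

*The hard instance.* Now let $\Lambda\ge\Lambda_0$, and put

$$t'=\min\{t,\lfloor(\Lambda/20000)^2\rfloor\},\qquad\eta=\frac{100\sqrt{t'}}\Lambda,\qquad\zeta=\frac{\Lambda\varepsilon}2.$$

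Then $t'\ge2$, $\eta\le1/200$ and $\zeta\le1/2$. Also put

$$n=d+1,\qquad m=\lfloor(1-\eta)d/t'\rfloor,\qquad q=t'm,\qquad\rho=m/n.$$

The number $X=t'/(\eta\zeta)=\sqrt{t'}/(50\varepsilon)$ is at least $\Lambda/50$. So $X\ge\max\{X_0,t'\}$, $n\ge X^{80}$ and $1-2\eta\le t'\rho\le1$.

For $i\le t'$, let $[\Gamma_i,b_i]$ be independent $m\times(d+1)$ standard Gaussian matrices, and let $W_i$ project onto the row space of $[\Gamma_i,b_i]$. With $\mu=\sqrt{(d-q+1)/(4q)}$, define

$$C_i=Q_i=\{x:\Gamma_ix+\mu b_i=0\}=\{x:W_i(x,\mu)=0\}.$$

For $i>t'$, take $C_i=Q_i=\mathbb R^d$. Stack the $\Gamma_i$ and $b_i$ into $\Gamma$ and $b$, and put $C=\bigcap_iC_i$.

By Lemma 4, $\operatorname{dist}(0,C)^2=\mu^2\langle b,(\Gamma\Gamma^T)^{-1}b\rangle$ has the law of $\mu^2\chi_q^2/\chi^2_{d-q+1}$. Since $\eta^2d$ is large, Lemma 4 and Chebyshev's inequality show that, with probability at least $9/10$,

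$$s_{\min}(\Gamma)\ge\eta\sqrt d/4,\qquad\|\Gamma\|\le3\sqrt d,\qquad0.4\le\operatorname{dist}(0,C)\le0.6.\tag{12}$$

On this event, every $x\in\mathbb R^d$ satisfies

$$\operatorname{dist}(x,C)\le\frac{\|\Gamma x+\mu b\|}{s_{\min}(\Gamma)}\le\frac{12\sqrt{t'}}\eta\max_i\operatorname{dist}(x,C_i)=0.12\,\Lambda\max_i\operatorname{dist}(x,C_i).\tag{13}$$

For $w=(x,y)$ and $\bar x=(x+y)/2$, we have

$$\operatorname{dist}(w,\Omega)^2=\operatorname{dist}(w,S_0)^2+2\operatorname{dist}(\bar x,C)^2,\qquad2\operatorname{dist}(\bar x,C_i)^2\le\operatorname{dist}(w,S_i)^2.$$

Hence (12) implies (2) with constant $\Lambda\le\kappa$.

If in addition $\operatorname{res}(w)\le\varepsilon$, then (13) gives $\operatorname{dist}(\bar x,C)\le0.12$, and so $\|\bar x\|\ge1/4$. The unit vector $z=(\bar x,\mu)/\|(\bar x,\mu)\|$ then satisfies

$$\|W_iz\|\le4\varepsilon\le\zeta\eta/\sqrt{t'}\qquad(1\le i\le t').\tag{14}$$

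*Conclusion.* A successful $N$-bit protocol produces a vector satisfying (14) with probability at least $3/5$. Fix its seed so that this remains true. The parties other than $1,\dots,t'$ have constant inputs, so party $1$ can write their bits. Append $t'$ bits in which the parties report whether (14) holds, and put $F=8c_0(N+t')/n$.

If $F>X$, then $F\ge(t'/\eta)\log(1/\zeta)$.

Otherwise, apply Theorem 4. With positive probability, its conclusion holds and all the reports are positive. The vector $z$ and the reports are $\mathcal F$-measurable, so on this event

$$\langle z,\mathbb E[W_i\mid\mathcal F]z\rangle=\mathbb E[\|W_iz\|^2\mid\mathcal F]\le\zeta^2\eta^2/t'.$$

Theorem 5 now gives $10F\ge10^{-7}(t'/\eta)\log(1/\zeta)$.

In both cases,

$$N+t'\ge\frac{10^{-8}}{8c_0}\,n\,\frac{t'}\eta\log\frac1\zeta=\frac{10^{-10}}{8c_0}\,n\,\Lambda\sqrt{t'}\,\log\frac2{\Lambda\varepsilon}.$$

Since $n$ is large, $t'$ is at most half of the right side. Also, $\sqrt{t'}$ is at least an absolute constant times $\min\{\sqrt t,\Lambda\}$. Hence $N\ge c\Phi$. □

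**Remark 1.** Algorithm 1, restarted as in the proof when $\kappa<1/\varepsilon$, uses $O(d\Lambda^2\log(2/(\Lambda\varepsilon)))$ bits. Under the assumptions of Theorem 1, it is therefore optimal up to a constant factor whenever $t\ge\Lambda^2$. In that range, no use of inertia, stored half-spaces, preconditioning or compression can improve its worst-case communication by more than a constant factor.

## 4. Conclusions

For $d\ge(t/\varepsilon)^{80}$, Theorem 1 determines the randomized broadcast cost of the MSSEP up to absolute constants, jointly in the number of sets, the accuracy and the error-bound constant. The result concerns worst-case communication only. Local computation is not counted, and we report no numerical experiments.

The exponent $80$ and the constants have not been optimized. Some condition on the dimension is necessary, because for fixed $d$ and $t$ cutting-plane methods use a number of bits that is polylogarithmic in $1/\varepsilon$ (compare [12]). We do not determine the smallest dimension at which (3) holds, or whether deterministic protocols can attain it.
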